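\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\gp}{\textsc{gp}}
\newcommand{\hmc}{\textsc{hmc}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Training Cost of Gradient Surrogates for Hamiltonian Monte Carlo on Well-Conditioned Log-Concave Targets}
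\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hamiltonian Monte Carlo remains exact when its gradient is replaced by a learned surrogate, such as a Gaussian process. We determine how many evaluations of the target it takes to learn a useful one. We consider the worst case over strongly log-concave targets in dimension $D$ with a fixed condition number $\kappa>1$. The surrogate is frozen after training, and computation between evaluations is free.
To make moves of length $\Omega(\sqrt D)$ with constant probability, $\exp(\Theta(\sqrt D\log D))$ evaluations are necessary and sufficient.
For budgets $N\le\exp(c\sqrt{D\log D})$, the best expected squared jump is $\Theta(1+\log N/\log D)$, compared with $\Theta(1)$ for a random walk. A Gaussian process with a polynomial kernel, conditioned on gradients, attains this order. The impossibility results cover every Metropolis--Hastings proposal.
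The constructions rest on a sharp inequality: under every $1$-strongly log-concave density on $\R^D$, polynomials approximate Sobolev functions with the Gaussian rates and constants.
We also show that learning the same targets from samples, to a fixed small total variation error, takes $\exp(\Theta(\sqrt D\log D))$ samples.
\end{abstract}

\section{Introduction}

Hamiltonian Monte Carlo (\hmc) samples from a density $\pi\propto e^{-E}$ on $\R^D$ by evaluating $\nabla E$ many times along a trajectory and $E$ once at its end. The final Metropolis test corrects any error made on the way, so $\nabla E$ may be replaced by a model fitted to earlier evaluations. \citet{rasmussen} proposed a Gaussian process (\gp) for this purpose. \citet{deroos} made the idea computationally feasible in high dimension by conditioning a \gp~on $N<D$ gradients at a cost linear in $D$. They sampled a $100$-dimensional target with a surrogate trained on $10$ gradients.

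Cheap inference leaves a statistical question open. A poor surrogate still gives valid samples, but only its short trajectories are accepted, and the sampler becomes a random walk. How many true gradients are needed before long trajectories are accepted? Covering the bulk of the target with a grid takes $\exp(\mathcal O(D\log D))$ evaluations, while the experiment suggests that very few could suffice.

We answer this question, up to a constant factor in the exponent, for the standard class of sampling theory: potentials with $I\preceq\nabla^2E\preceq\kappa I$ for a fixed $\kappa>1$. We count evaluations of the target, place no limit on other computation, and freeze the surrogate before sampling.

\paragraph{Contributions}
In this setting we prove the following.
\begin{itemize}
\item In the worst case, accepting moves of length $\Omega(\sqrt D)$ with constant probability needs $\exp(\Omega(\sqrt D\log D))$ training evaluations, whatever the proposal. \gp~regression on gradients, iterated with a projection onto the class, succeeds with $\exp(\mathcal O(\sqrt D\log D))$.
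\item For $N\le\exp(c\sqrt{D\log D})$ the best worst-case expected squared jump has order $1+\log N/\log D$. A plain \gp~posterior mean attains it. In particular, a polynomial budget gains only a constant factor over a random walk.
\item The Poincar\'e inequality for strongly log-concave densities extends from constants to polynomials of every degree, with the sharp Gaussian constants and no dependence on $D$. This is why one fixed kernel serves all targets.
\item Density estimation for this class, at a fixed total variation error of at most $1/2$, has sample complexity $\exp(\Theta(\sqrt D\log D))$.
\end{itemize}

\section{Theory}
\label{sec:theory}

We first define the problem and state the answer. We then prove the approximation inequality and describe the training procedure. The remaining proofs are in the appendices.

\subsection{Surrogate Samplers}

\begin{definition}
Fix $\kappa>1$. The class $\cE$ consists of all $E:\R^D\to\R$ such that $E-|x|^2/2$ and $\kappa|x|^2/2-E$ are convex, $E(0)=0$ and $\nabla E(0)=0$. We write $\pi_E$ for the probability density proportional to $e^{-E}$.
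\end{definition}

Given a vector field $F$ that models $\nabla E$, surrogate \hmc~draws a momentum $p\sim\mathcal N(0,I)$ and applies $n$ leapfrog steps of size $h$,
\begin{equation}
\tilde p=p-\tfrac h2F(x),\qquad x'=x+h\tilde p,\qquad p'=\tilde p-\tfrac h2F(x').
\label{eq:leapfrog}
\end{equation}
The trajectory length is $\tau=nh$. The endpoint is accepted with probability $\min(1,e^{-\Delta H})$, where $\Delta H$ is the change in the true energy $H=E(x)+|p|^2/2$. The leapfrog steps do not evaluate the target, so $h$ may be as small as we like. All acceptance probabilities below refer to a chain in stationarity.

Our impossibility results apply to any Markov kernel $Q$ used as a proposal. Its \emph{expected squared jump} is
\begin{equation}
J(\pi,Q)=\iint|x-y|^2\,\min\{\pi(dx)Q(x,dy),\ \pi(dy)Q(y,dx)\},
\label{eq:J}
\end{equation}
where the minimum is taken between measures. This minimum is the law of the accepted Metropolis--Hastings moves \citep{tierney}. Under any other reversible acceptance rule, including that of \hmc, the law of the accepted moves is symmetric and dominated by $\pi(dx)Q(x,dy)$. Its expected squared jump is therefore at most $J$. A tuned random walk on a Gaussian target has $J\asymp1$ \citep{rgg}. Independent sampling from $\pi_E$ has $J\asymp D$, and $J(\pi_E,Q)\le4D$ always.

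\begin{definition}
A \emph{training procedure with budget $N$} is a randomized algorithm that evaluates $(E,\nabla E)$ exactly at up to $N$ adaptively chosen points and returns a kernel $Q$. Let $J^*(N)$ be the supremum of all $j$ for which some such procedure achieves $J(\pi_E,Q)\ge j$ with probability at least $2/3$ for every $E\in\cE$.
\end{definition}

\paragraph{Notation}
Positive constants $c,C$ depend only on $\kappa$ and may change between lines. The norm $|\cdot|$ of a tensor is the Euclidean norm of all its entries. For a given density, $\|\cdot\|$ and $\ip\cdot\cdot$ are the $L^2$ norm and inner product of tensor fields, and $\sd$ is the standard deviation. The space $H^k$ consists of the fields whose weak derivatives up to order $k$ are in $L^2$. The operator $\nabla$ adds a first index to a tensor field. Finally, $\cP_n$ denotes the polynomials of degree at most $n$.

\subsection{The Cost of a Surrogate}

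\begin{theorem}
\label{thm:main}
Let $D\ge D_0(\kappa)$ and $N\ge1$, and put $K_N=1+\log N/\log D$.
\begin{enumerate}
\item[(a)] $J^*(N)\le C\big(K_N+D\exp(-cD/K_N^2)\big)$.
\item[(b)] $J^*(N)\ge c\min(K_N,D)$. This order is achieved by surrogate \hmc~in which $F$ is the posterior mean gradient of a \gp~with a polynomial kernel. For budgets below a fixed power of $D$, the prior mean $F=0$ suffices.
\item[(c)] Let $0<\epsilon<1$, $D\ge D_0(\kappa,\epsilon)$ and $\log N\ge C\epsilon^{-1}\sqrt D\log D$. For every $E\in\cE$, Alg.~\ref{alg:train} uses at most $N$ gradients and, with probability at least $1-1/D$, returns $V\in\cE$ with $\TV(\pi_V,\pi_E)\le\epsilon$. Surrogate \hmc~with $F=\nabla V$ then accepts with probability at least $1-3\epsilon$, for every trajectory length and all sufficiently small step sizes. Moreover, $J^*(N)\ge cD$ once $\log N\ge C\sqrt D\log D$.
\end{enumerate}
\end{theorem}

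Together these statements give
\[
J^*(N)=
\begin{cases}
\Theta(1+\log N/\log D)&\text{if }\log N\le c\sqrt{D\log D},\\
o(D)&\text{if }\log N=o(\sqrt D\log D),\\
\Theta(D)&\text{if }\log N\ge C\sqrt D\log D.
\end{cases}
\]

The two scales have a simple origin. A budget of $D^{\Theta(K)}$ pays for a polynomial of degree $K$. We will see that the fit has gradient error $\mathcal O(\sqrt{D/K})$ and potential error $\mathcal O(\sqrt D/K)$. The gradient error permits $\tau\asymp\sqrt{K/D}$, which gives squared jumps of order $K$. When the surrogate is itself a gradient, however, the Metropolis test sees only the potential error at the two ends of the trajectory. That error becomes constant at $K\asymp\sqrt D$, although the bound on the gradient error is still of order $D^{1/4}$.

\subsection{Exploiting Convexity}

Under a Gaussian measure, these error rates follow from the Hermite expansion. A density $\pi_E$ need not be a product, and it can be nearly singular to every Gaussian. The next result shows that the same rates hold anyway.

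\begin{theorem}
\label{thm:jackson}
Let $\pi\propto e^{-V}$, where $V:\R^D\to\R$ and $V-|x|^2/2$ is convex. For all integers $0\le j<k\le n+1$ and all $u\in H^k(\pi)$,
\begin{equation}
\min_{q\in\cP_n}\|\nabla^j(u-q)\|^2\le\frac{(n+1-k)!}{(n+1-j)!}\,\|\nabla^ku\|^2.
\label{eq:jackson}
\end{equation}
In particular, $\min_{q\in\cP_n}\|u-q\|^2\le\|\nabla u\|^2/(n+1)$.
\end{theorem}

Equality holds for the standard Gaussian and a Hermite polynomial of degree $n+1$. The proof integrates the approximation error by parts repeatedly. Orthogonality to polynomials controls only the symmetric part of a tensor's mean, so each step must preserve symmetry. The following lemma, proved in Appendix~\ref{A:lift}, does this without loss.

\begin{lemma}
\label{lem:lift}
In the setting of Theorem~\ref{thm:jackson}, assume also that $\nabla V$ is Lipschitz. Let $g\in L^2$ be a tensor field of order $m\ge0$ with mean zero. There is a field $U\in H^1$ of order $m+1$ such that $U$ and $\nabla U$ are symmetric tensors and
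\begin{align}
\ip gW&=\ip U{\nabla W}\quad\text{for all }W\in H^1\text{ with }\nabla W\text{ symmetric},\label{eq:lift1}\\
\|g\|^2&\ge\|U\|^2+\|\nabla U\|^2.\label{eq:lift2}
\end{align}
If $m=0$, then $U=\nabla w$ for some $w\in H^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:jackson}]
Suppose first that $\nabla V$ is Lipschitz. Let $q_*$ attain the minimum and put $g_j=\nabla^j(u-q_*)$. Then $g_j$ is symmetric and orthogonal to $\nabla^j\cP_n$.

Suppose that $i\le n$ and that $g_i$ is symmetric and orthogonal to $\nabla^i\cP_n$. This space contains all constant symmetric tensors, so $g_i$ has mean zero. Let $g_{i+1}$ be the field that Lemma~\ref{lem:lift} assigns to $g_i$. It is symmetric, and by Eq.~\eqref{eq:lift1} it is orthogonal to $\nabla^{i+1}\cP_n$. This defines $g_j,\dots,g_{n+1}$.

Write $a_i=\|g_i\|^2$. We claim that
\begin{equation}
a_{i-1}\ge(n+2-i)\,a_i\qquad(j<i\le n+1).
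\label{eq:ratio}
\end{equation}
For $i=n+1$ this follows from Eq.~\eqref{eq:lift2}. Let $j<i\le n$ and assume the claim for $i+1$. Since $\nabla g_i$ is symmetric, we may take $g=W=g_i$ in Eq.~\eqref{eq:lift1}. This gives
\[
a_i^2=\ip{g_{i+1}}{\nabla g_i}^2\le a_{i+1}\|\nabla g_i\|^2\le\frac{a_i}{n+1-i}\|\nabla g_i\|^2.
\]
Hence $\|\nabla g_i\|^2\ge(n+1-i)a_i$, and Eq.~\eqref{eq:lift2} yields the claim for $i$.

By orthogonality and Eq.~\eqref{eq:lift1},
\[
a_j=\ip{g_j}{\nabla^ju}=\ip{g_k}{\nabla^ku}\le\sqrt{a_k}\,\|\nabla^ku\|.
\]
Eq.~\eqref{eq:ratio} gives $a_k\le a_j\,(n+1-k)!/(n+1-j)!$, and Eq.~\eqref{eq:jackson} follows.

For general $V$, replace $V-|x|^2/2$ by its Moreau envelopes. These are convex, have Lipschitz gradients and increase to it pointwise. For $u\in C_c^\infty$, both sides of Eq.~\eqref{eq:jackson} converge by dominated convergence. Here we use that the left side is a least-squares problem on $\nabla^j\cP_n$ whose Gram matrix has a positive definite limit. Finally, $C_c^\infty$ is dense in $H^k(\pi)$ by cutoff and mollification.
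\end{proof}

\subsection{Implementation}

We use the dot product kernel $(1+x^\top x')^K$, whose reproducing kernel Hilbert space is $\cP_K$. Condition a centered \gp~with this kernel on gradients at $x_1,\dots,x_{N_0}$, and let the assumed noise variance tend to zero. The posterior mean tends to a minimizer $\hat q$ of
\[
\sum_{a=1}^{N_0}|\nabla q(x_a)-\nabla E(x_a)|^2\quad\text{over }q\in\cP_K.
\]
We call $\hat q$ the \emph{\gp~fit}. It uses no function values.

\begin{lemma}
\label{lem:fit}
Let $E,V\in\cE$, $D\ge D_0(\kappa)$ and $1\le K\le D$. Draw $N_0=D^{3K+10}$ points independently from $\pi_V$. With probability at least $1-D^{-6}$, the \gp~fit satisfies, under $\pi_V$,
\[
\|\nabla(E-\hat q)\|\le2\kappa\sqrt{D/K},\qquad\sd(E-\hat q)\le2\kappa\sqrt D/K.
\]
\end{lemma}

\paragraph{Short Trajectories}
For part (b) of Theorem~\ref{thm:main}, we draw the training points with a standard sampler for $\pi_E$ and set $F=\nabla\hat q$.

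\paragraph{Long Trajectories}
A polynomial can be arbitrarily wrong away from the data, and a long trajectory may reach such regions. Alg.~\ref{alg:train} therefore replaces the fit by a nearby member of $\cE$. Closeness has to be measured under a known density, so the training points come from the current surrogate. The next inequality shows that accuracy under the surrogate's own density is enough.

\begin{lemma}
\label{lem:kl}
For all $E,V\in\cE$, $\ \KL(\pi_V\|\pi_E)\le\frac\kappa2\Var_{\pi_V}(E-V)$.
\end{lemma}

\begin{algorithm}[t]
\caption{Training with projection}
\label{alg:train}
\begin{algorithmic}
\STATE {\bfseries Input:} gradient oracle $\nabla E$, accuracy $\epsilon$
\STATE $K=\lceil5\kappa^{3/2}\sqrt D/\epsilon\rceil$, $\quad V=|x|^2/2$
\FOR{$D^5$ rounds}
\STATE Evaluate $\nabla E$ at $D^{3K+10}$ independent draws from $\pi_V$
\STATE Compute the \gp~fit $\hat q$
\STATE Choose $W\in\cE$ with $\sd_{\pi_V}(W-\hat q)<3\kappa\sqrt D/K$ \hfill\COMMENT{$W=V$ if there is none}
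\STATE $V\gets V+D^{-4}(W-V)$
\ENDFOR
\STATE {\bfseries Return:} $V$
\end{algorithmic}
\end{algorithm}

To make the choice of $W$ measurable, take the first suitable member of a fixed sequence that is dense in $\cE$ for locally uniform convergence. The class is convex, so $V$ stays in $\cE$. Appendix~\ref{A:train} proves both lemmas and parts (b) and (c). Appendix~\ref{A:hard} proves part (a).

\section{Related Work}

Gradient surrogates for \hmc~have been built from \gp s \citep{rasmussen,deroos}, kernel exponential families \citep{strathmann} and neural networks \citep{li}. Later work on derivative \gp s lowers the cost of inference further \citep{ament,seung}. \citet{stuart} bound the error in a posterior caused by a \gp~emulator. Their rates come from fill distances and deteriorate with the dimension. We know of no earlier matching bounds on the number of training evaluations as $D$ grows.

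Optimal scaling theory studies acceptance rates of specific proposals, mainly on product targets \citep{rgg,beskos}. Query complexity studies all algorithms, but asks for one approximate sample \citep{chewi}. For $\kappa=2$, \citet{openai} reports that $\mathcal O(D^\delta)$ queries suffice for one sample at total variation error $1/10$, for every $\delta>0$. By Theorem~\ref{thm:main}, a reusable surrogate is far more expensive.

The case $n=0$ of Theorem~\ref{thm:jackson} is the Poincar\'e inequality of \citet{bl}. The case $n=k=1$ follows from \citet{cfm}. \citet{milman} proved that all eigenvalues of the Langevin generator dominate their Gaussian counterparts. That result provides good approximation spaces, but they depend on the target. \citet{bk} obtain minimax rates for Lipschitz regression under log-concave measures that have the Gaussian rate of polynomial approximation. Theorem~\ref{thm:jackson} establishes this rate for all strongly log-concave densities on $\R^D$. We recall that a Hodge-type inequality for symmetric curl-free tensor fields, of the same kind as Lemma~\ref{lem:lift}, occurs in recent work of Balasubramanian and Kasiviswanathan on the Kannan--Lov\'asz--Simonovits conjecture. We have not verified that reference. We prove the lemma in full, by penalization, and claim no priority for it.

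Degree $\sqrt D$ also governs the learning of convex sets under the Gaussian measure \citep{kos}. Several of our other tools are standard. Lemma~\ref{lem:fit} combines the usual analysis of random least squares \citep{cohen} with the Aubin--Nitsche duality argument. Lemma~\ref{lem:kl} follows the transport method of \citet{cordero}, with the remainder controlled by Caffarelli's theorem as in \citet{indrei}. Our hard targets are high-temperature spherical spin glasses, made convex by the paraboloid envelope of \citet{azagra}.

\section{Applications}

The proofs have two consequences outside the evaluation model. Both are derived in Appendix~\ref{A:hard}.

\subsection{Other Surrogate Models}

The obstruction in part (a) concerns the size of the surrogate. It therefore also applies to a neural network or a normalizing flow stored in $B$ bits, even if training has complete knowledge of the target.

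\begin{corollary}
\label{cor:bits}
Let $D\ge D_0(\kappa)$, $B\ge1$ and $K_B=1+\log B/\log D$. For every family of at most $2^B$ Markov kernels there is an $E\in\cE$ such that every member $Q$ satisfies
\[
J(\pi_E,Q)\le C\big(K_B+D\exp(-cD/K_B^2)\big).
\]
\end{corollary}

\subsection{Density Estimation}

Minimax rates for general log-concave densities suffer from the curse of dimensionality \citep{kim}. With a bounded condition number, a subexponential sample suffices at any fixed accuracy.

\begin{corollary}
\label{cor:density}
Fix $\kappa>1$ and $0<\epsilon\le1/2$. Consider estimating $\pi_E$ from independent samples, to total variation error $\epsilon$ with probability $2/3$, for every $E\in\cE$. The number of samples required is $\exp(\Theta(\sqrt D\log D))$ as $D\to\infty$. The constants depend on $\kappa$ and $\epsilon$.
\end{corollary}

\section{Discussion and Future Work}

On well-conditioned log-concave targets, a \gp~conditioned on gradients is a minimax optimal surrogate, up to constants, for all budgets below $\exp(c\sqrt{D\log D})$. The optimum is modest. With $N<D$, or with any polynomial budget, a frozen surrogate can improve on random walk scaling only by using further structure in the target. The test density of \citet{deroos} has such structure, since it is Gaussian in all but two directions.

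Our results have several limitations. They measure jumps in stationarity and give no mixing time from a cold start. They count evaluations only, and we give no efficient implementation of the projection in Alg.~\ref{alg:train}. We do not know whether the unprojected \gp~fit reaches the same threshold. The bounds on $J^*$ do not match when $\log N$ lies between the orders $\sqrt{D\log D}$ and $\sqrt D\log D$, and the dependence on $\kappa$ is not optimized.

Part (a) does not cover proposals that evaluate new gradients near the current state. Local models of this kind are therefore the natural place to look for larger gains from fast inference with few gradients.

\appendix

\section{Log-Concave Measures}
\label{A:facts}

We collect the facts used in the proofs. Let $E,V\in\cE$, and let $\gamma$ be the standard normal density.

\paragraph{Properties}
\begin{enumerate}
\item[(P1)] We have $|x|^2/2\le E\le\kappa|x|^2/2$ and $|\nabla E|\le\kappa|x|$, and hence $\pi_E\le\kappa^{D/2}\gamma$. Integration by parts and $x\cdot\nabla E\ge|x|^2$ give $\int|x|^{2m}d\pi_E\le D(D+2)\cdots(D+2m-2)$.
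\item[(P2)] Every density in Theorem~\ref{thm:jackson} satisfies $\Var(u)\le\|\nabla u\|^2$ \citep{bl}.
\item[(P3)] Under a density proportional to $e^{-V}$, the adjoint of $\nabla$ is $\nabla^*X=\sum_a(X_a\partial_aV-\partial_aX_a)$. Whenever $\nabla V$ is Lipschitz, integration by parts gives Bochner's identity
\[
\|\nabla^*X\|^2=\int\Big(\sum_{a,b}\partial_aX_b\,\partial_bX_a+X^\top\nabla^2V\,X\Big)d\pi_V
\]
for smooth compactly supported vector fields. It extends to $H^1$ by density. On tensor fields, $\nabla^*$ acts on the first index.
\item[(P4)] Under any log-concave density, $\|q\|_{L^4}\le C^K\|q\|_{L^2}$ for $q\in\cP_K$, with an absolute constant $C$ \citep{cw}. Applied to each coordinate, this gives the same bound for polynomial vector fields.
\item[(P5)] The Brenier map $T$ from $\pi_V$ to $\pi_E$ is the gradient of a convex function and is $\sqrt\kappa$-Lipschitz \citep{caffarelli}. It satisfies $\pi_V=(\pi_E\circ T)\det\nabla T$ almost everywhere \citep{mccann}.
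\item[(P6)] A draw from $\pi_E$ with total variation error $\delta$ can be produced with a number of evaluations polynomial in $D$, $\kappa$ and $\log(1/\delta)$ \citep{dwivedi}.
\end{enumerate}

We also use the Sudakov--Fernique comparison, Gaussian concentration and isoperimetry, and Pinsker's inequality in their textbook forms. For densities, $\|\pi-\nu\|_1=2\TV(\pi,\nu)$ is the Lebesgue $L^1$ distance. In Appendices~\ref{A:train} and~\ref{A:hard}, $D$ is sufficiently large.

\section{Symmetric Integration by Parts}
\label{A:lift}

This section proves Lemma~\ref{lem:lift}. We solve an elliptic system that penalizes asymmetry and show that the penalty can only increase the derivative term in Bochner's identity.

\subsection{A Tensor Inequality}

Let $\sS$ symmetrize the last $m+1$ indices of a tensor. It is an orthogonal projection. On tensors of order $m+2$, let $\sT$ exchange the first two indices. We claim that
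\begin{equation}
\sT X=X\ \text{ and }\ X'=(I-\sS)X\quad\Longrightarrow\quad X'\cdot\sT X'\ge0.
\label{eq:algebra}
\end{equation}

Let $\Pi$ symmetrize all $m+2$ indices. Subtracting $\Pi X$ from $X$ does not change $X'$, so assume $\Pi X=0$. Put $Y=\sS X$, so that $\Pi Y=0$ as well. The tensor $\Pi Y$ is the average of $Y$ and the $m+1$ tensors obtained by exchanging its first index with another one. These exchanges all have the same inner product with $Y$. Therefore
\[
0=(m+2)\,Y\cdot\Pi Y=|Y|^2+(m+1)\,Y\cdot\sT Y.
\]
It follows that $|\frac12(Y+\sT Y)|^2=\frac m{2m+2}|Y|^2$. Since $|Y|^2=X\cdot Y=X\cdot\frac12(Y+\sT Y)$, Cauchy--Schwarz gives $|Y|^2\le\frac m{2m+2}|X|^2$. Hence
\[
X'\cdot\sT X'=|X|^2-2|Y|^2+Y\cdot\sT Y=|X|^2-\frac{2m+3}{m+1}|Y|^2\ge\frac{m+2}{2(m+1)^2}|X|^2\ge0.
\]

\subsection{The Penalized System}

For $t\ge0$, let $A=I+t(I-\sS)$ act on tensors of order $m+1$. Take a smooth compactly supported field $w$ of order $m$ and put $X=\nabla^2w$. Then $\nabla(A\nabla w)=X+tX'$, and by Eq.~\eqref{eq:algebra},
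\[
(X+tX')\cdot\sT(X+tX')=|X|^2+2t|X'|^2+t^2X'\cdot\sT X'\ge|X|^2.
\]
Apply (P3) to $A\nabla w$, sum over the last $m$ indices, and use $\nabla^2V\succeq I$. This gives
\begin{equation}
\|\nabla^*A\nabla w\|^2\ge\|\nabla^2w\|^2+\|A\nabla w\|^2.
\label{eq:apriori}
\end{equation}
By mollification, the estimate holds for all compactly supported $w\in H^2$.

Now let $g$ have mean zero. By (P2) and the Lax--Milgram lemma, there is $w_t\in H^1$ with
\begin{equation}
\ip{A\nabla w_t}{\nabla W}=\ip gW\qquad\text{for all }W\in H^1.
\label{eq:weak}
\end{equation}
Thus $\nabla^*A\nabla w_t=g$. The operator $A$ is constant and positive definite, and the lower-order term is locally square integrable. Interior elliptic regularity gives $w_t\in H^2_{\rm loc}$.

Fix $\eta\in C_c^\infty$ equal to $1$ on the unit ball, and put $\eta_R(x)=\eta(x/R)$ for $R\ge1$. Since $\nabla V$ grows at most linearly, $|\nabla V||\nabla\eta_R|$ is bounded uniformly in $R$. The field $\nabla^*A\nabla(\eta_Rw_t)-\eta_Rg$ therefore vanishes for $|x|<R$ and is bounded by a fixed multiple of $|w_t|+|\nabla w_t|$. It tends to zero in $L^2$. Eq.~\eqref{eq:apriori} for $\eta_Rw_t$ and Fatou's lemma yield
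\[
\|g\|^2\ge\|\nabla^2w_t\|^2+\|\sS\nabla w_t\|^2+(1+t)^2\|(I-\sS)\nabla w_t\|^2.
\]

Along a sequence $t\to\infty$, the fields $\nabla w_t$ thus converge weakly in $H^1$ to a symmetric field $U$ that satisfies Eq.~\eqref{eq:lift2}. The tensor $\nabla U$ is symmetric in its first two indices and in its last $m+1$, hence in all of them. If $\nabla W$ is symmetric, then $A\nabla W=\nabla W$, and Eq.~\eqref{eq:weak} becomes Eq.~\eqref{eq:lift1} in the limit. For $m=0$ we have $A=I$ and $U=\nabla w_0$. \qed

\section{Training and Acceptance}
\label{A:train}

\subsection{Regression on Gradients}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Let $q_*$ minimize $\|\nabla(E-q)\|$ over $\cP_K$, and put $e=E-q_*$. Since $|\nabla^2E|\le\kappa\sqrt D$, Theorem~\ref{thm:jackson} with $j=1$ and $k=2$ gives $\|\nabla e\|\le\kappa\sqrt{D/K}$.

Apply Lemma~\ref{lem:lift} to $e$ minus its mean. We obtain $w\in H^2$ with $\|\nabla^2w\|\le\sd(e)$ and $\Var(e)=\ip{\nabla w}{\nabla e}$. As $\nabla e$ is orthogonal to $\nabla\cP_K$, Theorem~\ref{thm:jackson} gives
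\[
\Var(e)\le\min_{q\in\cP_K}\|\nabla(w-q)\|\,\|\nabla e\|\le K^{-1/2}\sd(e)\,\|\nabla e\|.
\]
Thus $\sd(e)\le\kappa\sqrt D/K$.

Let $\nabla q_1,\dots,\nabla q_m$ be an orthonormal basis of $\nabla\cP_K$, where $m\le(D+1)^K$. Let $\Gamma_{il}$ and $b_i$ be the sample means of $\nabla q_i\cdot\nabla q_l$ and $\nabla q_i\cdot\nabla e$. Their expectations are $\delta_{il}$ and $0$. By (P1) and (P4), $\|\nabla q_i\|_{L^4}\le C^K$ and $\|\nabla e\|_{L^4}\le C^K\sqrt D$. Hence
\[
\Ex|\Gamma-I|^2\le m^2C^K/N_0,\qquad\Ex|b|^2\le mC^KD/N_0.
\]
By Markov's inequality, $|\Gamma-I|\le1/2$ and $|b|\le1/(2D)$ hold with probability at least $1-D^{-6}$. The coefficient vector of $\nabla(\hat q-q_*)$ is $\Gamma^{-1}b$, so on this event $\|\nabla(\hat q-q_*)\|\le1/D$. By (P2), also $\sd(\hat q-q_*)\le1/D$. Both claims follow, because $K\le D$.
\end{proof}

\subsection{From Variance to Relative Entropy}

\begin{proof}[Proof of Lemma~\ref{lem:kl}]
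Add constants so that $e^{-E}$ and $e^{-V}$ are probability densities, and put $r=E-V$. All norms are under $\pi_V$. Let $T$ be the map in (P5) and put $X(x)=T(x)-x$. Then
\[
r(x)=E(x)-E(T(x))+\log\det\nabla T(x)\quad\text{almost everywhere}.
\]
The eigenvalues of $\nabla T$ lie in $(0,\sqrt\kappa]$, and on this interval $\log\lambda\le\lambda-1-(\lambda-1)^2/(2\sqrt\kappa)$. Strong convexity of $E$ gives
\[
r\le-\nabla E\cdot X-\tfrac12|X|^2+\tr\nabla X-\tfrac1{2\sqrt\kappa}|\nabla X|^2.
\]
Integrate against $\pi_V$, and use $\int\tr\nabla X\,d\pi_V=\ip{\nabla V}X$. With $y^2=\|\nabla X\|^2+\kappa\|X\|^2$, we obtain
\[
\KL(\pi_V\|\pi_E)\le-\ip{\nabla r}X-\frac{y^2}{2\kappa}.
\]
By (P3), $\nabla^*X$ has mean zero and norm at most $y$. Thus $|\ip{\nabla r}X|=|\ip r{\nabla^*X}|\le\sd(r)\,y$. Maximizing over $y$ completes the proof.
\end{proof}

\subsection{Convergence of the Training Loop}
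\label{A:loop}

By Lemma~\ref{lem:fit} and a union bound, with probability at least $1-1/D$ every round of Alg.~\ref{alg:train} has $\sd_{\pi_V}(E-\hat q)\le2\kappa\sqrt D/K$. On this event a suitable $W$ exists in every round, and
\[
\sd_{\pi_V}(W-E)\le s:=5\kappa\sqrt D/K\le\epsilon/\sqrt\kappa.
\]

Consider one round. Put $\Delta=W-V$, $V_t=V+t\Delta$ and $\mathcal K(t)=\KL(\pi_{V_t}\|\pi_E)$ for $0\le t\le1$. Differentiation gives
\[
\mathcal K'(t)=-\Cov_{\pi_{V_t}}(E-V_t,\Delta).
\]
The second derivative is the sum of $\Var_{\pi_{V_t}}(\Delta)$ and a third central moment of $(E-V_t,\Delta,\Delta)$. These functions are bounded by $\kappa|x|^2/2$, so (P1) gives $|\mathcal K''|\le CD^3$. Writing $\Delta=(E-V)+(W-E)$ and using Lemma~\ref{lem:kl},
\[
\mathcal K'(0)\le-\tfrac12\Var_{\pi_V}(E-V)+\tfrac12s^2\le-\mathcal K(0)/\kappa+\tfrac12s^2.
\]
For $t=D^{-4}$ we therefore have
\[
\mathcal K(t)\le(1-t/\kappa)\,\mathcal K(0)+t\,(s^2/2+C/D).
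\]

The initial relative entropy is at most $CD$ by (P1). After $D^5$ rounds it is at most
\[
CDe^{-D/\kappa}+\kappa s^2/2+C/D\le2\epsilon^2.
\]
Pinsker's inequality gives $\TV(\pi_V,\pi_E)\le\epsilon$. The number of gradients used is $D^{3K+15}\le\exp(C\epsilon^{-1}\sqrt D\log D)$.

\subsection{Leapfrog Trajectories}

Call a proposed move \emph{long} if its length is at least $\tau\sqrt D/4$.

\begin{lemma}
\label{lem:leap}
Let $F$ be polynomial or Lipschitz. There is a constant $C_F$, depending only on $F$, $D$ and $\kappa$, with the following property. For $E\in\cE$ and $h\le1$, with norms under $\pi_E$,
\begin{align*}
\Pr(\text{accept})&\ge\alpha:=1-\tau\|\nabla E-F\|-C_F\tau h,\\
\Pr(\text{accept a long move})&\ge\alpha-2\tau\|F\|/\sqrt D-4/D.
\end{align*}
If the target is changed while $F$, $h$ and $n$ are kept fixed, each probability changes by at most twice the total variation distance between the targets.
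\end{lemma}

\begin{proof}
Let $\Phi$ be one step of Eq.~\eqref{eq:leapfrog}. It is a bijection that preserves volume. Put $\mu_0(x,p)=\pi_E(x)\gamma(p)$ and $\mu_i=\mu_0\circ\Phi^i$. The initial states of accepted trajectories have density $\min(\mu_0,\mu_n)$. This proves the last assertion.

For one step, Taylor expansion gives $\Delta H=h\,p\cdot(\nabla E-F)(x)+h^2R$. The remainder $R$ is bounded by a polynomial in $|x|+|p|$ that depends only on $F$ and $\kappa$. By (P1) and volume preservation,
\[
\int(\mu_i-\mu_{i+1})_+=\int(1-e^{-\Delta H})_+\,\mu_0\le h\|\nabla E-F\|+C_Fh^2.
\]
The function $\mu_*=\min_{0\le i\le n}\mu_i$ is at least $\mu_0-\sum_{i<n}(\mu_i-\mu_{i+1})_+$. It therefore has mass at least $\alpha$, and $\mu_*\le\min(\mu_0,\mu_n)$.

The positions along the trajectory satisfy
\[
x_n-x_0=\tau p_0-\sum_{i<n}\beta_iF(x_i),\qquad\beta_0=nh^2/2,\quad\beta_i=(n-i)h^2\ \ (i\ge1).
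\]
The weights sum to $\tau^2/2$. Since $\mu_*\le\mu_i$, we have $\int|F(x_i)|\,\mu_*\le\|F\|$. By Markov's inequality, the sum exceeds $\tau\sqrt D/4$ in norm on a set of $\mu_*$-mass at most $2\tau\|F\|/\sqrt D$. By Chebyshev's inequality, the set $\{|p_0|<\sqrt D/2\}$ has mass at most $4/D$. Outside these two sets the move is long.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $1\le K\le D$. By (P6), we can draw $N_0=D^{3K+10}$ independent points, each within total variation $1/(10N_0)$ of $\pi_E$, and evaluate their gradients with $D^{3K+C}$ evaluations in total. Take the largest $K$ that fits the budget and put $F=\nabla\hat q$. If none fits, put $K=1$ and $F=0$. In both cases $K\ge c\min(K_N,D)$.

By Lemma~\ref{lem:fit} with $V=E$ and by (P1), with probability at least $2/3$,
\[
\|\nabla E-F\|\le2\kappa\sqrt{D/K},\qquad\|F\|\le3\kappa\sqrt D.
\]
Take $\tau=\sqrt{K/D}/(20\kappa)$ and $h$ small in terms of $C_F$. Lemma~\ref{lem:leap} shows that a long move is accepted with probability at least $1/2$. The expected squared jump is at least $\tau^2D/32\ge cK$.
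\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Appendix~\ref{A:loop} gives the budget and the total variation bound. Apply Lemma~\ref{lem:leap} to the target $\pi_V$ with $F=\nabla V$, and then change the target to $\pi_E$. The acceptance probability is at least $1-C_F\tau h-2\epsilon$, which is at least $1-3\epsilon$ for small $h$. With $\epsilon=1/10$ and $\tau=1/(20\kappa)$, the same argument shows that a long move is accepted with probability at least $1/2$. Thus $J^*(N)\ge cD$.
\end{proof}

\section{Hard Targets}
\label{A:hard}

We construct a random target on which any fixed proposal performs poorly. Gaussian isoperimetry makes this failure so likely that it survives a union bound over all outcomes of training.

\subsection{A Random Perturbation}

Fix an odd integer $K$ with $100\le K\le\sqrt D$. Put
\[
L=\kappa-1,\qquad b=1+L/2,\qquad a=1/(4\kappa),\qquad\delta=D^{-4},\qquad\sigma=\sigma_0\sqrt D/K,
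\]
where $\sigma_0\le1$ is a small constant depending on $\kappa$. Let $\gamma_b$ be the density of $\mathcal N(0,I/b)$. Chernoff bounds give
\begin{equation}
\gamma(|x|>D)\le(2\kappa)^{-D},\qquad\gamma_b(|x|<a\sqrt D)\le\kappa^{D/2}(a^2e)^{D/2}\le2^{-D}.
\label{eq:tails}
\end{equation}

Choose a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes on $[0,a/2]$ and equals $1$ on $[a,\infty)$. For a tensor $G$ of order $K$ with independent standard normal entries, define
\[
\varphi(x)=\chi(|x|/\sqrt D)\,(x/|x|)^{\otimes K},\qquad r(x)=\sigma\,G\cdot\varphi(x),\qquad f(x)=\tfrac L4|x|^2-r(x).
\]
Let $\mu_G$ be the density proportional to $e^{-|x|^2/2-f}$. Equivalently,
\[
\mu_G=\omega\gamma_b/Z,\qquad\omega=e^{r-\sigma^2/2},\qquad Z=\int\omega\gamma_b.
\]

For unit vectors $u,v$ we have
\begin{equation}
|\partial_v\varphi|\le C\sqrt{K/D},\qquad|\partial_u\partial_v\varphi|\le CK/D.
\label{eq:phi}
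\end{equation}
To see this, differentiate $\theta=x/|x|$ along a line at unit speed. Then $\theta'\perp\theta$, $|\theta'|\le1/|x|$ and $|\theta''|\le C/|x|^2$. The first derivative of $\theta^{\otimes K}$ is a sum of $K$ orthogonal terms of norm $|\theta'|$. The second consists of $K$ terms of norm $|\theta''|$ and $\binom K2$ orthogonal terms of norm $2|\theta'|^2$. The product rule and polarization give Eq.~\eqref{eq:phi}.

Call a point $z$ \emph{regular} if
\[
|r(x)-r(z)-\nabla r(z)\cdot(x-z)|\le\tfrac L8|x-z|^2+\delta\qquad\text{for all }x\in\R^D.
\]

\begin{lemma}
\label{lem:regular}
If $\sigma_0$ is small enough, each fixed $z$ is regular with probability at least $1-(2\kappa)^{-D}$.
\end{lemma}

\begin{proof}
Let $Y(x)$ be the Taylor remainder in the definition. On the ball of radius $t$ around $z$, Eq.~\eqref{eq:phi} bounds the standard deviation of $Y(x)-Y(y)$ by $\lambda|x-y|$, where $\lambda=C\sigma_0\min(t/\sqrt D,1)$. The Sudakov--Fernique comparison with a linear process gives $\Ex\sup Y\le\lambda t\sqrt D\le C\sigma_0t^2$ on this ball. Also $\sd Y(x)\le\lambda t$ there. For small $\sigma_0$, Gaussian concentration gives
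\[
\Pr\Big(\sup_{|x-z|\le t}|Y(x)|>Lt^2/32\Big)\le2\exp\big(-c\max(D,t^2)/\sigma_0^2\big).
\]
Sum over $t=2^it_0$ for $i\ge0$, where $Lt_0^2/32=\delta$. If none of these events occurs, then $z$ is regular. Their total probability is at most $C\log D\cdot e^{-cD/\sigma_0^2}$, which is at most $(2\kappa)^{-D}$ for small $\sigma_0$.
\end{proof}

\subsection{A Convex Potential with Few Possible Answers}

Let $\mathcal D$ be the set of all $(s,w)\in[0,D^3]\times[-D^3,D^3]^D$ whose coordinates are multiples of $D^{-10}$. Put $U_{s,w}(x)=s+\frac L2|x-w|^2$ and define
\begin{gather*}
S_G=\{(0,0)\}\cup\{(s,w)\in\mathcal D:U_{s,w}\ge f-\delta\text{ on }\R^D\},\\
\bar f(x)=\min_{(s,w)\in\conv S_G}U_{s,w}(x),\qquad E_G=|x|^2/2+\bar f.
\end{gather*}
The function $\bar f$ is convex, as a partial minimum of a jointly convex function. Moreover, $\frac L2|x|^2-\bar f$ is a maximum of affine functions, and $0\le\bar f\le\frac L2|x|^2$. Hence $E_G\in\cE$ for every $G$. We write $\pi_G=\pi_{E_G}$.

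\begin{lemma}
\label{lem:answers}
At any fixed $x$, the pair $(E_G(x),\nabla E_G(x))$ takes at most $\exp(D^3)$ values as $G$ varies.
\end{lemma}

\begin{proof}
The minimizer $(s,w)$ is unique, and it determines $\bar f(x)$ and $\nabla\bar f(x)=L(x-w)$. By Carath\'eodory's theorem it lies in the convex hull of at most $D+2$ elements of $S_G$. It is also the unique minimizer over that hull, so those elements determine it. There are at most $|\mathcal D|^{D+2}\le\exp(D^3)$ choices.
\end{proof}

\begin{lemma}
\label{lem:good}
Put $m_G=\int\varphi\,d\mu_G$. The following event has probability at least $0.95$:
\[
\cG=\big\{\|\pi_G-\mu_G\|_1\le D^{-3},\quad Z\ge\tfrac12,\quad|m_G|\le30D^{-K/8}\big\}.
\]
\end{lemma}

\begin{proof}
\emph{The first condition.} Suppose that $0$ is regular. Since $r$ vanishes near $0$, we have $-\delta\le f\le\frac L2|x|^2+\delta$. In particular, every paraboloid in $S_G$ is at least $f-\delta$. Let $z$ be regular with $|z|\le D$, and let $\ell$ be the tangent plane of $f$ at $z$. Then
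\begin{equation}
\ell-\delta\le f\le\ell+\tfrac{3L}8|x-z|^2+\delta.
\label{eq:sandwich}
\end{equation}
The condition $U_{s,w}\ge\ell-2\delta$ is a linear inequality in $(s,w)$, namely $s\ge\ell(w)-2\delta+|\nabla\ell|^2/(2L)$. It holds on $S_G$ and hence on its convex hull. Thus $\bar f(z)\ge f(z)-2\delta$.

For the reverse bound, use $\ell\le\frac L2|x|^2+2\delta$ at distance $D$ from $z$ to get $|\nabla f(z)|\le CD$. By Eq.~\eqref{eq:sandwich}, the paraboloid $\ell+\frac L2|x-z|^2+3\delta$ is at least $f+2\delta+\frac L8|x-z|^2$. It equals $U_{s,w}$ for some $0\le s\le CD^2$ and $|w|\le CD$. Rounding $(s,w)$ to $\mathcal D$ changes it by an affine function whose slope and value at $z$ are at most $D^{-8}$ in size. This change is bounded by $\delta+\frac L8|x-z|^2$. The rounded pair therefore lies in $S_G$, and $\bar f(z)\le f(z)+4\delta$.

Hence $|\bar f-f|\le4\delta$ outside the set $\mathcal B$ of points that are irregular or have norm above $D$. By Lemma~\ref{lem:regular}, Eq.~\eqref{eq:tails} and Markov's inequality, with probability at least $0.98$ the origin is regular and $\gamma(\mathcal B)\le200(2\kappa)^{-D}$. Both $\pi_G$ and $\mu_G$ are then at most $e^{2\delta}\kappa^{D/2}\gamma$, so each gives $\mathcal B$ mass at most $C2^{-D}$. It follows that $\|\pi_G-\mu_G\|_1\le C\delta+C2^{-D}\le D^{-3}$.

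\emph{The other conditions.} Let $\rho$ be the cosine of the angle between $x$ and $y$. We have $\Ex\,\omega(x)\le1$, with equality when $|x|\ge a\sqrt D$. Since $|\varphi(x)\cdot\varphi(y)|\le|\rho|^K\le\rho^2$, we also have $\Ex\,\omega(x)\omega(y)\le e^{\sigma^2\rho^2}$. Under $\gamma_b\otimes\gamma_b$, the even moments of $\rho$ are at most those of $\mathcal N(0,1/D)$. As $\sigma^2/D\le10^{-4}$,
\[
\Ex Z\ge1-2^{-D},\qquad\Ex Z^2\le(1-2\sigma^2/D)^{-1/2}\le1.0002.
\]
Thus $\Pr(Z<1/2)\le0.01$. By Cauchy--Schwarz and $(2K-1)!!\le K^K$,
\[
\Ex\big[Z^2|m_G|^2\big]\le\iint|\rho|^Ke^{\sigma^2\rho^2}\,d\gamma_b\,d\gamma_b\le2(K/D)^{K/2}\le2D^{-K/4}.
\]
So $Z^2|m_G|^2\le200D^{-K/4}$ with probability at least $0.99$. Together with $Z\ge1/2$, this gives the last condition.
\end{proof}

\subsection{One Proposal}

\begin{lemma}
\label{lem:fixed}
For every fixed kernel $Q$,
\[
\Ex[Z\,J(\mu_G,Q)]\le C\beta,\qquad\text{where }\beta=K+De^{-\sigma^2/16}.
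\]
\end{lemma}

\begin{proof}
Let $\Lambda$ be $Z$ times the measure in Eq.~\eqref{eq:J} for $\pi=\mu_G$. Both of its marginals are at most $\omega\gamma_b$, so both marginals of $\Ex\Lambda$ are at most $\gamma_b$. Let $\Lambda_0$ be the average of $\gamma_b(dx)Q(x,dy)$ and its transpose. It is a probability measure that does not depend on $G$. The inequalities $\min(A,B)\le\sqrt{AB}\le(A+B)/2$ give $\Lambda\le\sqrt{\omega(x)\omega(y)}\,\Lambda_0$. Taking the Gaussian expectation,
\[
\Ex\Lambda\le\exp\big(-\sigma^2|\varphi(x)-\varphi(y)|^2/8\big)\,\Lambda_0.
\]

Put $R=\sqrt{D/b}$ and $t=\big|x/|x|-y/|y|\big|^2\in[0,4]$. Then
\[
|x-y|^2\le3(|x|-R)^2+3(|y|-R)^2+3Dt.
\]
The first two terms contribute $\mathcal O(1)$, because $\int(|x|-R)^2d\gamma_b\le2$. By Eq.~\eqref{eq:tails}, pairs with a point of norm below $a\sqrt D$ contribute at most $CD2^{-D}$ to the third term. For all other pairs, $\rho=1-t/2$ and the oddness of $K$ give
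\[
|\varphi(x)-\varphi(y)|^2=2(1-\rho^K)\ge\tfrac12\min(1,Kt).
\]
Their contribution is at most
\[
3D\sup_{0\le t\le4}t\,e^{-\sigma^2\min(1,Kt)/16}\le\frac{48D}{\sigma^2K}+12De^{-\sigma^2/16}\le C\beta.\qedhere
\]
\end{proof}

\subsection{Many Proposals}

Put $M=D^{K/10}$.

\begin{lemma}
\label{lem:iso}
Let $\mathcal A$ be a set of tensors of Gaussian measure at least $0.6$. Outside a set of measure at most $e^{-2M}$, every $G\in\cG$ has a $G'\in\mathcal A\cap\cG$ with $\|\pi_G-\mu_{G'}\|_1\le D^{-2}$.
\end{lemma}

\begin{proof}
The set $\mathcal A\cap\cG$ has measure at least $1/2$. By Gaussian isoperimetry, outside a set of measure $e^{-2M}$ there is a $G'\in\mathcal A\cap\cG$ with $|G-G'|\le2\sqrt M$. If $G\in\cG$ as well, then
\[
\KL(\mu_G\|\mu_{G'})+\KL(\mu_{G'}\|\mu_G)=\sigma(G-G')\cdot(m_G-m_{G'})\le120D^{1/2+K/20-K/8}\le120D^{-7}.
\]
Pinsker's inequality and $\|\pi_G-\mu_G\|_1\le D^{-3}$ finish the proof.
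\end{proof}

\begin{lemma}
\label{lem:family}
For any fixed family of at most $e^M$ kernels, with probability at least $0.9$ every member $Q$ satisfies $J(\pi_G,Q)\le C\beta$.
\end{lemma}

\begin{proof}
For each $Q$, let $\mathcal A_Q=\{G':Z\,J(\mu_{G'},Q)\le3C\beta\}$, with the constant of Lemma~\ref{lem:fixed}. This set has measure at least $2/3$. By Lemma~\ref{lem:iso} and a union bound, with probability at least $0.95-e^{-M}$ every $Q$ has a $G'$ with $J(\mu_{G'},Q)\le6C\beta$ and $\|\pi_G-\mu_{G'}\|_1\le D^{-2}$.

The measures in Eq.~\eqref{eq:J} for these two targets differ by a signed measure of total mass at most $2D^{-2}$ in absolute value. Pairs in the ball of radius $D$ therefore contribute at most $J(\mu_{G'},Q)+8$ to $J(\pi_G,Q)$. The other pairs contribute at most $8\int_{|x|>D}|x|^2d\pi_G\le C$, by (P1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and Corollary~\ref{cor:bits}]
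Let $K$ be the smallest odd integer that is at least $100K_N$. If $K>\sqrt D$, then $K_N\ge\sqrt D/102$, and the claim follows from $J\le4D$ after enlarging $C$.

Otherwise, fix the random seed of a training procedure. By Lemma~\ref{lem:answers}, it has at most $\exp(ND^3)\le e^M$ possible outputs on the potentials $E_G$. By Lemma~\ref{lem:family}, its output satisfies
\[
J(\pi_G,Q)\le C\beta\le C\big(K_N+D\exp(-cD/K_N^2)\big)
\]
with probability at least $0.9$ over $G$. Averaging over the seed, some $E_G\in\cE$ satisfies this bound with probability at least $0.9$ over the seed. This proves (a).

For the corollary, choose $K$ in the same way from $K_B$ and apply Lemma~\ref{lem:family} directly, using $2^B\le e^M$.
\end{proof}

\subsection{Learning from Samples}

\begin{proof}[Proof of Corollary~\ref{cor:density}]
\emph{Necessity.} Let $K$ be the largest odd integer that is at most $\sigma_0\sqrt D/10$, so that $\sigma\ge10$. For any fixed density $\nu$,
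\[
\Ex\int\min(\omega\gamma_b,\nu)\le\int\Ex\sqrt\omega\,\sqrt{\gamma_b\nu}\le e^{-\sigma^2/8}.
\]
The set $\mathcal A$ on which this integral is at most $0.01$ therefore has measure at least $0.6$. For $G'\in\mathcal A\cap\cG$ we have $\TV(\mu_{G'},\nu)\ge0.98$. By Lemma~\ref{lem:iso},
\[
\Pr\big(G\in\cG,\ \TV(\pi_G,\nu)\le1/2\big)\le e^{-2M}.
\]

Suppose that an estimator $\hat\nu$ succeeds with $n$ samples, and consider the event $\{G\in\cG,\ \TV(\pi_G,\hat\nu)\le1/2\}$. Its probability is at least $1/2$ when the samples come from $\pi_G$. It is at most $e^{-2M}$ when they come from $\gamma$, independently of $G$. By (P1), the relative entropy between these two experiments is at most $\frac12nD\log\kappa$. The data processing inequality gives $\frac12nD\log\kappa\ge M-\log2$. Hence $\log n\ge c\sqrt D\log D$.

\emph{Sufficiency.} Run Alg.~\ref{alg:train} with accuracy $\epsilon/20$, but replace $\hat q$ by a rounded version of the polynomial $q_*$ from the proof of Lemma~\ref{lem:fit}. Use an orthonormal basis of $\nabla\cP_K$ determined by the current $V$, and round the $m\le(D+1)^K$ coefficients to multiples of $1/(Dm)$. The coefficients are at most $\kappa\sqrt D$ in size, and rounding changes the gradient by at most $1/D$ in norm. The argument of Appendix~\ref{A:loop} thus applies in every round.

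The output depends on $E$ only through the rounded coefficients. The possible outputs therefore form an $\epsilon/20$-cover $\mathcal C$ of $\{\pi_E:E\in\cE\}$ in total variation, with
\[
\log|\mathcal C|\le D^5m\log(CD^2m)\le\exp(C\epsilon^{-1}\sqrt D\log D).
\]
The minimum distance estimator over a finite $\eta$-cover has expected total variation error at most $3\eta+C\sqrt{\log(2|\mathcal C|)/n}$ \citep[Ch.~7]{dl}. By Markov's inequality, $n=C\epsilon^{-2}\log(2|\mathcal C|)$ samples suffice.
\end{proof}

\end{document}
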